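\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\thetahat}{\hat\theta}
\newcommand{\Vhat}{\hat V}
\newcommand{\Vtil}{\tilde V}
\newcommand{\phat}{\hat p}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\quad}

\title{Blinded Pro-Active Inference:\\ Statistical Guarantees for LLM Evaluation\\ without Variance Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

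\begin{document}
\maketitle

\begin{abstract}
Pro-Active Inference (PAI), due to Wu, Nair and Cand\`es, estimates a language model's benchmark accuracy from $n$ adaptively chosen queries. Its central limit theorem assumes that the average conditional variance converges to a constant. Without this assumption, its Wald interval can have coverage arbitrarily close to zero. We remove the assumption by \emph{blinding}: at most $m$ labels in expectation, selected through a secret tilt, are hidden from the querying rule. The estimator, its unbiasedness, the interval formula and the budget are all retained. For every bank and every rule with bounded importance weights and nondegenerate variance, the studentized estimator is then within $O(\sqrt n/m)$ of the normal law, even conditionally on everything the rule saw. No scheme that hides or alters $m$ labels achieves a better worst-case rate. A variant gives confidence sets whose conditional coverage is exactly $1-\alpha$ at every $n$ and which agree asymptotically with the Wald interval. The results allow adaptive weights and optional stopping.
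\end{abstract}

\section{Introduction}

\head{Motivation} The accuracy of a large language model (LLM) on a benchmark can be estimated from few queries if a predictor, updated as labels arrive, chooses the questions and imputes the remaining answers. Wu, Nair and Cand\`es \citep{faq} develop this approach with a factor model, and attach error bars through \emph{Pro-Active Inference} (PAI). PAI is meant to work with any predictor. Its guarantee, however, rests on an assumption about the predictor's long-run behavior. The assumption is argued heuristically for the factor model, and is out of reach for a neural network or a human analyst.

\head{Problem description} A bank has fixed, unknown outcomes $z_1,\dots,z_N\in[0,1]$, and the target is $\theta=N^{-1}\sum_jz_j$. In round $t=1,\dots,n$, a rule uses the past to choose predictions $\phat_t\in[0,1]^N$, with average $\bar p_t$, and sampling probabilities $q_t(j)\ge\tau/N$. Question $I_t\sim q_t$ is then queried. PAI reports $\thetahat=n^{-1}\sum_t\phi_t(I_t)$, where
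\begin{equation}\label{eq:pai}
\phi_t(j)=\bar p_t+\frac{z_j-\phat_{t,j}}{Nq_t(j)}.
\end{equation}
Let $\sigma_t^2$ be the variance of $\phi_t$ under $q_t$, and let $V=\sum_t\sigma_t^2$. The main theorem of \citep{faq} (Theorem 3.1 there) states that $\thetahat$ is unbiased and that, under three conditions, its studentized version is asymptotically normal. Two conditions follow from $q_t\ge\tau/N$. The third is \emph{variance stabilization}: $V/n$ converges in probability to a positive constant.

Stabilization cannot simply be deleted, as a version of the classical optional stopping example \citep{anscombe} shows. Let $N$ be even, $z_j=\one\{j\text{ even}\}$, and $q_t$ uniform. Predict $1/2$ until the first $t\ge\delta n$ with $|\sum_{s\le t}(z_{I_s}-\frac12)|>z_{1-\alpha/2}\sqrt t$, and predict $\one\{j\text{ even}\}$ afterwards. The switch freezes the error at about twice the Wald half-width. By Donsker's theorem and the law of the iterated logarithm, its probability tends to one as $n\to\infty$ and then $\delta\to0$. The limiting coverage is thus arbitrarily small, although $V\ge\delta n/4$. The example survives if $o(n)$ labels, chosen uniformly at random, are hidden from the rule.

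We ask for the least interference with an arbitrary rule that makes the conclusion of the theorem true.

\head{Our contributions} We introduce \emph{Blinded PAI}, which hides from the rule at most $m$ labels in expectation, with probabilities that depend on the labels in a secret way. All $n$ labels still enter the estimator. We prove three results.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\alph*)]
\item \underline{Normality without stabilization} (Theorem~\ref{thm:main}). The estimator is unbiased and satisfies a Berry--Esseen bound of order $\sqrt n/m$, conditionally on everything the rule saw. For instance, $m=\sqrt n\log n$ suffices for asymptotic coverage, and hiding any fixed fraction gives the rate $n^{-1/2}$.
\item \underline{A matching lower bound} (Theorem~\ref{thm:lower}). Every scheme that hides or alters $m$ labels has worst-case error at least of order $\min\{1,\sqrt n/m\}$.
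\item \underline{Exact coverage} (Theorem~\ref{thm:exact}). A second secret yields a confidence set with conditional coverage exactly $1-\alpha$ at every budget. Asymptotically it has the center and width of the Wald interval, also after optional stopping.
\end{enumerate}

\section{Related Work}

\head{Active statistical inference} PAI descends from sequential active inference \citep{zrnic} and is related to active measurement \citep{hamilton}. The closest later result is Theorem~1 of Wu, Nair, Maechler and Cand\`es \citep{pai}, which extends PAI to sampling without replacement. It still assumes variance stabilization, and it is asymptotic and unconditional. Our framework includes its per-round estimator.

\head{Inference after adaptive sampling} Normality can be restored by weighting each round with an estimate of $1/\sigma_t$ \citep{luedtke,hadad}. This sacrifices unbiasedness and requires weights that do stabilize the variance. Leiner et al.\ \citep{leiner} give a recent general treatment, which needs either such weights or convergence of $V/n$ to a random limit. For conditional inference in batched Gaussian experiments, Chen and Andrews \citep{chenandrews} show that only the last batch is usable if the design is unrestricted, and that location-invariant designs leave one further statistic available. Blinding can be viewed as forcing an approximate invariance of this kind on an arbitrary rule.

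\head{Nonasymptotic intervals} Betting gives finite-sample intervals for bounded means \citep{wsr,star}. The interval of Martinez-Taboada and Ramdas \citep{mtr} is valid under martingale dependence and attains the Gaussian width for i.i.d.\ data. Confidence sequences for active LLM evaluation appear in \citep{hsu,celeus}. These methods hide no data, and they bound unconditional coverage from below. Our coverage is exact and conditional, and we obtain the Wald width under arbitrary adaptivity.

\head{Blinding and randomization} Secret offsets are a standard safeguard in experimental physics \citep{klein}. Randomization underlies much of selective inference \citep{tian}, from which we borrow the conditional probability integral transform. It has also been used to reduce bias in adaptive experiments \citep{nie,neel}. Our main proof is inspired by Woodroofe \citep{wood86,wood89}, who used Stein's identity to expand coverage probabilities \emph{averaged over a smooth prior on the parameter}. We integrate over a secret drawn by the evaluator instead, so the result holds at each fixed bank and needs no model. We also use zero-bias coupling \citep{gr,cgs}.

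\section{Method}

\subsection{Blinding: Hiding the Estimation Error from the Rule}\label{sec:setup}

\head{Querying rules} The \emph{public record} $R_t$ consists of the rule's random seed and, for each $s\le t$, either the pair $(I_s,z_{I_s})$ or the symbol ``hidden''. Write $R=R_n$. A \emph{rule} is any map from $R_{t-1}$ to a distribution $q_t$ on the questions, a weight $w_t\in[0,1]$, and a per-round estimate $\phi_t(j)$ that can be computed once $z_j$ is seen. We require $w_1>0$ and, for a known $B\ge2$,
\begin{equation}\label{eq:rule}
\sum_jq_t(j)\phi_t(j)=\theta,\qquad |\phi_t(j)|\le B\quad\text{whenever }q_t(j)>0.
\end{equation}
This covers the following cases.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\alph*)]
\item \emph{PAI as in \citep{faq}}: use \eqref{eq:pai}, $w_t\equiv1$ and $B=1+1/\tau$.
\item \emph{PAI as in \citep{pai}}: with $n\le N$, use \eqref{eq:pai}, but set $\phat_{t,j}=z_j$ and $q_t(j)=0$ for the questions in the record. A hidden question stays in the pool, so each hidden round causes at most one repeated draw.
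\item \emph{Optional stopping}: set $w_t=0$ after a stopping time of the record. The remaining rounds need not be run.
\end{enumerate}

\head{Estimators} With $\sigma_t^2=\sum_jq_t(j)(\phi_t(j)-\theta)^2$, define
\[
\Lambda=\sum_tw_t,\qquad \thetahat=\frac1\Lambda\sum_tw_t\phi_t(I_t),\qquad V=\sum_tw_t^2\sigma_t^2,\qquad T=\frac{\Lambda(\thetahat-\theta)}{\sqrt{\Vhat}},
\]
with $T=0$ if $\Vhat\le0$. The variance estimate is
\begin{equation}\label{eq:v1}
\Vhat=\sum_tw_t^2\big(\phi_t(I_t)-\thetahat\big)^2 .
\end{equation}
In case (a) one may equally use the estimate of \citep{faq},
\begin{equation}\label{eq:v2}
\Vhat=\sum_t\big(\phi_t(I_t)-\bar p_t\big)^2-\sum_t(\check\theta-\bar p_t)^2,\qquad \check\theta=\frac1n\sum_t\frac{z_{I_t}}{Nq_t(I_t)},
\end{equation}
and then $T$ is exactly the statistic in their theorem.

\head{The gate} Fix $m\in(0,n]$ and put $\eps=m/n$. Before the first query, draw a secret $\xi=(\xi_0,\xi_1)$ with density $\psi(\xi)=\cos^2(\pi\xi_0/2)\cos^2(\pi\xi_1/2)$ on $[-1,1]^2$. Round $t$ is released to the record with probability $a_t(I_t)$, where
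\begin{equation}\label{eq:gate}
a_t(j)=\exp\Big\{-\frac\eps6\Big(4-w_t\Big[\xi_0+\xi_1\frac{\phi_t(j)}B\Big]\Big)\Big\}\in[e^{-\eps},e^{-\eps/3}].
\end{equation}
The expected number of hidden rounds is at most $m$. Algorithm~\ref{alg} summarizes the procedure.

Informally, the slope $\xi_1$ shifts the sum of the released values by an unknown amount of order $m$. When $m\gg\sqrt n$, the rule cannot separate this shift from sampling error, and so cannot react to that error. The intercept $\xi_0$ stops the rule from reading the slope off the frequency of hidden rounds.

\begin{algorithm}[h]
\caption{Blinded Pro-Active Inference}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a rule, bound $B$, budget $n$, blinding budget $m$, level $\alpha$.
\STATE Draw $\xi\sim\psi$ and keep it from the rule.
\FOR{$t=1$ \textbf{to} $n$}
\STATE Obtain $(q_t,\phi_t,w_t)$ by applying the rule to $R_{t-1}$.
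\STATE Draw $I_t\sim q_t$, query $z_{I_t}$, and store both privately.
\STATE With probability $a_t(I_t)$ append $(I_t,z_{I_t})$ to the record; otherwise append ``hidden''.
\ENDFOR
\STATE \textbf{Return} $\thetahat$ and $[\thetahat\pm z_{1-\alpha/2}\Vhat^{1/2}/\Lambda]$, computed from all $n$ rounds.
\end{algorithmic}
\end{algorithm}

\subsection{Normality without Variance Stabilization}

Throughout, $c$ and $C$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every bank, every $n$, every rule satisfying \eqref{eq:rule} and every $m\in(0,n]$, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}[noitemsep,topsep=2pt,label=\textup{(\alph*)}]
\item If $w_t\equiv1$, then $\E\thetahat=\theta$ and $\|\E[\thetahat\mid R]-\theta\|_2\le22B/m$.
\item For arbitrary weights and every $\sigma_0>0$,
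\begin{equation}\label{eq:main}
\E\Big[\one\{V\ge n\sigma_0^2\}\,\sup_x\big|P(T\le x\mid R)-\Phi(x)\big|\Big]
\le C\Big(\frac B{\sigma_0}\cdot\frac{\sqrt n}m+\frac{B^2}{\sigma_0^2\sqrt n}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

In particular, $\sup_x|P(T\le x)-\Phi(x)|$ is at most the right side of \eqref{eq:main} plus $P(V<n\sigma_0^2)$. Call a sequence of problems \emph{nondegenerate} if $n/V=O_p(1)$. Along every nondegenerate sequence with $B$ fixed and $m/\sqrt n\to\infty$, we get $T\to\mathcal N(0,1)$ in distribution. The ratio $V/n$ need not converge to anything, and $\sigma_0$ need not be known.

When $m/n$ is fixed, the rate is $n^{-1/2}$. For general bounded martingales the best rate is $n^{-1/2}\log n$, even when $V$ is deterministic \citep{bolthausen}.

Boundedness can be traded for a Lindeberg-type condition (proof in Appendix~\ref{app:lind}).

\begin{corollary}\label{cor:lind}
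Take $w_t\equiv1$ and use \eqref{eq:v1}. Drop the bound on $\phi_t$ in \eqref{eq:rule}, and clip $\phi_t$ to $[-B,B]$ inside \eqref{eq:gate} only, where $B\ge2$ may grow with $n$. Let $L_t=B^{-2}\sum_jq_t(j)(\phi_t(j)-\theta)^2\one\{|\phi_t(j)|>B\}$. Along any nondegenerate sequence with $B\sqrt n/m\to0$ and $\sum_tL_t\to0$ in probability, $T\to\mathcal N(0,1)$ in distribution.
\end{corollary}

For example, if the $\phi_t(I_t)$ have uniformly bounded moments of order $2+\gamma$ for some $\gamma>0$, the last two conditions hold with $B=n^{1/(2+\gamma)}\log n$ and $m=B\sqrt n\log n=o(n)$.

\subsection{A Matching Lower Bound}

A \emph{filter} is any randomized mechanism that decides what the rule is told after each round. It may know the rule and use all queries and labels so far, and it may hide or falsify observations. It has \emph{budget} $m$ if, for every bank and rule, the expected number of rounds in which the message differs from $(I_t,z_{I_t})$ is at most $m$. The statistic $T$ is always computed from the true labels. The next theorem is proved in Appendix~\ref{app:lower}.

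\begin{theorem}\label{thm:lower}
Let $n$ and $N\ge n^3$ be even, and let $0\le m\le n$. For every filter with budget $m$, there are a binary bank and a rule of the form \eqref{eq:pai}, with uniform $q_t$, $w_t\equiv1$ and $V\ge n/16$ surely, such that
\[
\sup_x|P(T\le x)-\Phi(x)|\ge c\,\frac{\sqrt n}{m+\sqrt n}.
\]
\end{theorem}

These instances have $B=2$ and $\sigma_0=1/4$. Over that class, the best worst-case error is therefore of exact order $\min\{1,\sqrt n/m\}$, and uniform asymptotic normality of $T$ is attainable if and only if $m/\sqrt n\to\infty$.

\subsection{An Exact Confidence Set}\label{sec:exact}

Let $\eps\le1/4$. Draw a second secret $\eta$, uniform on $[-1,1]^2$ and independent of $\xi$. Before it reaches the gate \eqref{eq:gate}, round $t$ must now pass a \emph{front gate}, which it does with probability $g_t(I_t)$, where
\[
g_t(j)=1-\frac\eps4\Big(2-w_t\Big[\eta_0+\eta_1\frac{\phi_t(j)}B\Big]\Big)\in[1-\eps,1].
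\]
A round stopped by either gate is recorded as ``hidden''. At most $2m$ rounds are hidden in expectation.

Since $g_t$ is linear in $\phi_t$, the chance of failing the front gate depends on the bank only through $\theta$. We can thus test a candidate value $\vartheta$ by checking whether the true $\eta$ is a plausible draw from its conditional law. Let $\mathcal P$ be the set of rounds that pass the front gate, and define
\begin{gather*}
K_\vartheta(h)=\prod_{t\in\mathcal P}\Big(1+h\,\frac{w_t(\phi_t(I_t)-\vartheta)}{g_t(I_t)}\Big),\qquad
J_\vartheta=\Big\{h:\ \eta+\frac{4h}\eps(-\vartheta,B)\in[-1,1]^2\Big\},\\
U(\vartheta)=\frac{\int_{J_\vartheta\cap(-\infty,0]}K_\vartheta(h)\,dh}{\int_{J_\vartheta}K_\vartheta(h)\,dh},\qquad
\mathcal C=\Big\{\vartheta\in[0,1]:\ \frac\alpha2\le U(\vartheta)\le1-\frac\alpha2\Big\}.
\end{gather*}
The product $K_\vartheta$ has the form of a betting capital process \citep{wsr}, but here it serves as a likelihood for the secret. Write $\mathcal I(x)=[\thetahat\pm x\Vhat^{1/2}/\Lambda]\cap[0,1]$. The proof of the following result is in Appendix~\ref{app:exact}.

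\begin{theorem}\label{thm:exact}
With both gates, Theorem~\ref{thm:main} continues to hold. Moreover:
\begin{enumerate}[noitemsep,topsep=2pt,label=\textup{(\alph*)}]
\item For every bank, every $n$ and every rule satisfying \eqref{eq:rule}, $P(\theta\in\mathcal C\mid R)=1-\alpha$ almost surely.
\item Along any nondegenerate sequence with $B$ fixed, $m/\sqrt n\to\infty$ and $m/n\to0$, and for every $\delta\in(0,z_{1-\alpha/2})$,
\[
P\big(\mathcal I(z_{1-\alpha/2}-\delta)\subseteq\mathcal C\subseteq\mathcal I(z_{1-\alpha/2}+\delta)\big)\to1 .
\]
\end{enumerate}
\end{theorem}

The convex hull of $\mathcal C$ is an interval that satisfies (b) and has conditional coverage at least $1-\alpha$.

Conditional coverage also protects against selection. Suppose several LLMs are evaluated with independent secrets, and an analyst reads all the records to allocate queries, stop, and pick a winner. For each LLM, the randomness of the other evaluations can be counted as part of the seed. By (a), the winner's set covers the winner's accuracy with probability exactly $1-\alpha$, with no multiplicity correction.

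\subsection{The Effect of Blinding on Efficiency}

Blinding affects the variance only through what the rule learns. For a rule with a regret guarantee, this effect is small. Consider case (a) of Section~\ref{sec:setup}. For fixed predictions $p\in[0,1]^N$ with average $\bar p$ and a fixed policy $q\ge\tau/N$, let $\sigma^2(p,q)$ be the variance of \eqref{eq:pai}. Define the observable loss
\[
\ell_t(p,q)=\bar p^2+2\bar p\,\frac{z_{I_t}-p_{I_t}}{Nq_t(I_t)}+\frac{(z_{I_t}-p_{I_t})^2}{N^2q(I_t)q_t(I_t)}.
\]

\begin{proposition}\label{prop:regret}
Suppose that the rule draws $(\phat_t,q_t)$ from a distribution $\nu_t$ determined by the past record, possibly a point mass. If $\E\sum_{t\ \mathrm{released}}[\int\ell_t\,d\nu_t-\ell_t(p,q)]\le\mathrm{Reg}$, then Algorithm~\ref{alg} satisfies
\[
n\Var(\thetahat)\le\sigma^2(p,q)+\frac{\mathrm{Reg}+2B^2m}n .
\]
\end{proposition}

The proof is in Appendix~\ref{app:regret}. Exponential weights over $k$ candidate pairs achieves $\mathrm{Reg}=B^2\sqrt{2n\log k}$ against each candidate, on every data sequence \citep[Theorem 2.2]{cbl}. With $m=o(n)$, the blinded rule thus still matches the best candidate to first order.

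Blinding also permits more efficient weights. The squared standard error $V/\Lambda^2$ under $w_t\propto\sigma_t^{-2}$, under the stabilizing choice $w_t\propto\sigma_t^{-1}$, and under $w_t\equiv1$ is, respectively,
\[
\frac1{\sum_t\sigma_t^{-2}}\ \le\ \frac n{(\sum_t\sigma_t^{-1})^2}\ \le\ \frac{\sum_t\sigma_t^2}{n^2}.
\]
Theorems~\ref{thm:main}(b) and~\ref{thm:exact} allow the rule to aim for the first. Errors in its guesses of $\sigma_t$ do not affect validity.

\section{Discussion and Conclusion}

Variance stabilization is an assumption on a learning algorithm. Blinding replaces it with a step that the evaluator controls, and Theorems~\ref{thm:main} and~\ref{thm:lower} determine up to constants how many labels this step must hide. The hidden labels can be published once the evaluation ends, so none are lost as historical data.

Our results have limits. First, they do not decide whether the unblinded factor-model rule of \citep{faq} stabilizes. Second, an arbitrary rule may react badly to hidden rounds, so an efficiency guarantee needs some hypothesis such as that of Proposition~\ref{prop:regret}. Third, \eqref{eq:main} is informative only when $m\gg B\sqrt n/\sigma_0$, which fails for $\tau=0.05$ and budgets of a few thousand. There $\mathcal C$ is still exact, but it may be much wider than the Wald interval. We have neither optimized the gates nor run experiments, and good constants at small budgets remain an open problem.

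\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Definitions}

We treat one and two gates together. Let $b_t=g_ta_t$ be the release probability, with $g_t\equiv1$ if there is no front gate. Condition on the seed and on $\eta$. By Jensen's inequality it suffices to prove the bounds under this conditioning. The record now takes finitely many values.

Let $\G_t$ be generated by the secrets and by all draws and gate outcomes through round $t$. Let $\Hid$ be the set of hidden rounds. Put
\[
x_t(j)=w_t(\phi_t(j)-\theta),\qquad X_t=x_t(I_t),\qquad s_t=w_t\sigma_t,\qquad S=\sum_tX_t=\Lambda(\thetahat-\theta).
\]
The $X_t$ are martingale differences for $(\G_t)$, with conditional variances $s_t^2\le B^2$. The values of $x_t$ lie in an interval of length $2B$ that contains zero. The conditional probability of hiding round $t$ is
\[
\omega_t=\sum_jq_t(j)(1-b_t(j))\ge1-e^{-\eps/3}\ge\eps/4 .
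\]
Define
\[
\Vtil=\sum_{t\in\Hid}\frac{s_t^2}{\omega_t},\qquad M=\sum_{t\in\Hid}\frac{s_t}{\omega_t}.
\]
Since the bank is fixed, $q_t$, $x_t$, $s_t$, $V$ and $\Hid$ are functions of $R$. We write $P_R$, $\E_R$ and $\|\cdot\|_R$ for probability, expectation and the $L^2$ norm given $R$.

\subsubsection{Two Martingale Estimates}

\begin{lemma}\label{lem:var}
Both variance estimates satisfy $\|\Vhat-V\|_2\le6B^2\sqrt n$. With $R$ fixed, changing one hidden index changes either estimate by at most $12B^2$.
\end{lemma}

\begin{proof}
Consider \eqref{eq:v1}. As $|\thetahat|\le B$ and $\sum_tw_t^2\le\Lambda$, we have $|\Vhat-\sum_tX_t^2|\le4B|S|$. Orthogonality of martingale differences gives $\|S\|_2\le B\sqrt n$ and $\|\sum_t(X_t^2-s_t^2)\|_2\le2B^2\sqrt n$, which proves the first claim. Changing one index with $\thetahat$ held fixed changes $\Vhat$ by at most $4B^2$. It also moves $\thetahat$ by at most $2B/\Lambda$, which contributes at most $8B^2$.

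Now consider \eqref{eq:v2}. The term $(\phi_t(I_t)-\bar p_t)^2$ lies in $[0,B^2]$ and has conditional mean $\sigma_t^2+(\theta-\bar p_t)^2$. Also, $\check\theta$ averages terms in $[0,B]$ with conditional mean $\theta$. Hence
\[
\|\Vhat-V\|_2\le B^2\sqrt n+2Bn\|\check\theta-\theta\|_2\le3B^2\sqrt n.
\]
Changing one index moves the two sums in \eqref{eq:v2} by at most $B^2$ and $2B^2$.
\end{proof}

\begin{lemma}\label{lem:peel}
If $d_t$ are martingale differences with $\E[d_t^2\mid\G_{t-1}]\le A^2s_t^2$, then for every $v>0$,
\[
\Big\|\one\{V\ge v\}\,V^{-1}\sum_td_t\Big\|_2\le\frac{2A}{\sqrt v}.
\]
\end{lemma}

\begin{proof}
On $\{V\le y\}$ the sum equals $\sum_td_t\one\{s_1^2+\dots+s_t^2\le y\}$. The indicators are predictable, so this has second moment at most $A^2y$. Splitting over the events $\{2^kv\le V<2^{k+1}v\}$ bounds the squared norm by $\sum_{k\ge0}A^22^{k+1}v/(2^kv)^2=4A^2/v$.
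\end{proof}

\subsubsection{Integration by Parts in the Secret}

Define the directional derivative and the score
\[
D=\frac6\eps\Big(B\frac\partial{\partial\xi_1}-\theta\frac\partial{\partial\xi_0}\Big),\qquad\zeta=D\log\psi(\xi).
\]
The direction involves $\theta$, but is used only in the proof. It is chosen so that $D\log b_t(j)=x_t(j)$. The coordinates of $\xi$ are independent, and each has a mean-zero score with variance $\pi^2$. Thus
\begin{equation}\label{eq:zeta}
\|\zeta\|_2=\frac{6\pi}\eps\sqrt{B^2+\theta^2}\le\frac{22B}\eps .
\end{equation}
For $t\in\Hid$, let $I_t'\sim q_t$ be a fresh draw, independent of everything else given $R$, and let $X_t'=x_t(I_t')$. For a function $F$ of $R$ and the hidden indices, let $F^{(t)}$ be its value when $I_t$ is replaced by $I_t'$.

\begin{lemma}\label{lem:ibp}
For every such $F$,
\begin{equation}\label{eq:ibp}
\E_R[SF]=\E_R\Big[\sum_{t\in\Hid}\frac{X_t'F^{(t)}}{\omega_t}\Big]-\E_R[\zeta F].
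\end{equation}
\end{lemma}

\begin{proof}
Given $R$, the joint density of $\xi$ and $(I_t)_{t\in\Hid}$ is proportional to
\[
\Gamma=\psi(\xi)\prod_{t\notin\Hid}b_t(I_t)\prod_{t\in\Hid}q_t(I_t)\big(1-b_t(I_t)\big).
\]
Since $D\log(1-b_t)=-b_tx_t/(1-b_t)=x_t-x_t/(1-b_t)$,
\[
D\log\Gamma=\zeta+S-\sum_{t\in\Hid}\frac{X_t}{1-b_t(I_t)} .
\]
The function $\Gamma$ is smooth in $\xi$ on the square and vanishes on its boundary, so $\int D\Gamma\,d\xi=0$. Multiply by $F$, which does not involve $\xi$, and sum over the hidden indices. This gives $\E_R[F\,D\log\Gamma]=0$.

Given $(R,\xi)$, the hidden indices are independent with laws $q_t(1-b_t)/\omega_t$. Therefore
\[
\E\Big[\frac{X_tF}{1-b_t(I_t)}\Bigm|R,\xi\Big]=\frac{\E[X_t'F^{(t)}\mid R,\xi]}{\omega_t},
\]
and \eqref{eq:ibp} follows.
\end{proof}

Part (a) of the theorem is now immediate. We have $\E S=0$ by the martingale property. Taking $F=1$ gives $\E_RS=-\E_R\zeta$, so \eqref{eq:zeta} yields $\|\E_R\thetahat-\theta\|_2\le22B/(\eps n)$.

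\subsubsection{Normal Approximation via Stein's Method}

We use two standard facts.
\begin{enumerate}[noitemsep,topsep=2pt,label=(\roman*)]
\item \citep{gr} A mean-zero variable $X$ with variance $s^2>0$ has a \emph{zero-bias transform} $X^*$. This variable has a density, lies in the convex hull of the support of $X$, and satisfies $\E[Xf(X)]=s^2\E f'(X^*)$ for all Lipschitz $f$.
\item \citep[Lemma 2.3]{cgs} For each $x$ there is a Lipschitz $f$ with $|f|\le1$, $|f'|\le1$ and $f'(y)-yf(y)=\one\{y\le x\}-\Phi(x)$ for $y\ne x$.
\end{enumerate}

\begin{lemma}\label{lem:stein}
Let $\Vhat$ be any function of $R$ and the hidden indices that changes by at most $\kappa$ when one hidden index changes. Define $T$ with this $\Vhat$. For every $v>0$,
\[
\E\Big[\one\{V\ge v\}\sup_x|P_R(T\le x)-\Phi(x)|\Big]\le C\Big(\frac B{\eps\sqrt v}+\frac{\kappa\sqrt n+\|\Vhat-V\|_2}v\Big).
\]
\end{lemma}

\begin{proof}
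Fix a record with $V>0$ and set
\[
\Delta=\frac{B+\|\zeta\|_R}{\sqrt V}+\frac{\|\Vtil-V\|_R+\|\Vhat-V\|_R}V+\frac{\kappa\|M\|_R}{V^{3/2}} .
\]
Steps 1--3 show that $\sup_x|P_R(T\le x)-\Phi(x)|\le C\Delta$. We may assume $\Delta\le1/2$. Then $s_t>0$ for some $t\in\Hid$, because otherwise $\Vtil=0$ and $\Delta\ge1$.

\emph{Step 1: normalization.} Let $W=S/\sqrt V$. Since $S^{(t)}=S-X_t+X_t'$, identity \eqref{eq:ibp} with $F=S$ reads $\E_RS^2=\E_R\Vtil-\E_R[\zeta S]$. Thus $\|W\|_R^2\le\frac32+\frac12\|W\|_R$, and so $\|W\|_R\le\frac32$.

Clip $\Vhat/V$ to $[\frac14,4]$, and let $\rho\in[\frac12,2]$ be the reciprocal of its square root. This map is $4$-Lipschitz, so
\[
\|\rho-1\|_R\le4\Delta,\qquad|\rho^{(t)}-\rho|\le4\kappa/V.
\]
Put $Y=\rho W$. By Markov's inequality, $P_R(Y\ne T)\le\frac43\Delta$. It is therefore enough to treat $Y$.

\emph{Step 2: an approximate Stein identity.} Let $f$ be Lipschitz with $|f|,|f'|\le1$. We have $|W^{(t)}|\le|W|+2B/\sqrt V\le|W|+1$. Consequently
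\begin{equation}\label{eq:rho}
\Big|Y^{(t)}-\Big(Y+\rho\,\frac{X_t'-X_t}{\sqrt V}\Big)\Big|=|\rho^{(t)}-\rho|\,|W^{(t)}|\le\frac{4\kappa(|W|+1)}V .
\end{equation}
Given $R$, $\xi$ and the hidden indices, choose $\iota\in\Hid$ with probabilities $s_t^2/(\omega_t\Vtil)$. Then draw $X_\iota^*$ from the zero-bias transform of the law of $X_\iota'$, and put
\[
Y^*=Y+\rho\,\frac{X_\iota^*-X_\iota}{\sqrt V}.
\]
By (i), $Y^*$ has a density and $|Y^*-Y|\le4B/\sqrt V\le4\Delta$. Applying (i) to each $X_t'$, with all other variables fixed, gives
\[
\E_R\Big[\sum_{t\in\Hid}\frac{X_t'}{\omega_t\sqrt V}\,f\Big(Y+\rho\,\frac{X_t'-X_t}{\sqrt V}\Big)\Big]=\E_R\Big[\rho\,\frac{\Vtil}V f'(Y^*)\Big].
\]
Now use \eqref{eq:ibp} with $F=f(Y)/\sqrt V$, together with \eqref{eq:rho} and $\E_R|X_t'|\le s_t$:
\[
\Big|\E_R[Wf(Y)]-\E_R\Big[\rho\,\frac{\Vtil}Vf'(Y^*)\Big]\Big|\le\frac{4\kappa\,\E_R[M(|W|+1)]}{V^{3/2}}+\frac{\E_R|\zeta|}{\sqrt V}\le C\Delta .
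\]
Moreover, $\E_R|Y-W|\le\|W\|_R\|\rho-1\|_R\le6\Delta$ and $\E_R|\rho\Vtil/V-1|\le6\Delta$. We conclude that
\begin{equation}\label{eq:approx}
|\E_R[Yf(Y)-f'(Y^*)]|\le C\Delta .
\end{equation}

\emph{Step 3: Kolmogorov distance.} Take $f$ as in (ii). Then
\[
P_R(Y^*\le x)-\Phi(x)=\E_R[f'(Y^*)-Yf(Y)]+\E_R[Yf(Y)-Y^*f(Y^*)].
\]
The first term is controlled by \eqref{eq:approx}. The second is at most $4\Delta(\E_R|Y|+1)\le16\Delta$ in absolute value. Finally, $P_R(Y\le x)$ lies between $P_R(Y^*\le x-4\Delta)$ and $P_R(Y^*\le x+4\Delta)$. As $\Phi$ is Lipschitz, the claim follows.

\emph{Step 4: averaging over the record.} We may assume $v\le nB^2$, since $V\le nB^2$. We may then assume $\eps\ge1/n$, since otherwise $B/(\eps\sqrt v)\ge1$. Write
\[
\Vtil-V=\sum_ts_t^2\Big(\frac{\one\{t\in\Hid\}}{\omega_t}-1\Big),\qquad M-\sum_ts_t=\sum_ts_t\Big(\frac{\one\{t\in\Hid\}}{\omega_t}-1\Big).
\]
Lemma~\ref{lem:peel} applies to these sums with $A=2B/\sqrt\eps$ and $A=2/\sqrt\eps$. Using also $\sum_ts_t\le\sqrt{nV}$, we obtain
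\[
\Big\|\one\{V\ge v\}\frac{\Vtil-V}V\Big\|_2\le\frac{4B}{\sqrt{\eps v}},\qquad
\Big\|\one\{V\ge v\}\frac M{V^{3/2}}\Big\|_2\le\frac{\sqrt n+4/\sqrt\eps}v\le\frac{5\sqrt n}v .
\]
Since $V$ is a function of $R$, these bounds, \eqref{eq:zeta} and Jensen's inequality give the stated bound for $\E[\one\{V\ge v\}\Delta]$.
\end{proof}

Part (b) of the theorem follows from Lemmas~\ref{lem:var} and~\ref{lem:stein} with $v=n\sigma_0^2$. \qed

\subsection{Proof of Corollary~\ref{cor:lind}}\label{app:lind}

Lemmas~\ref{lem:peel}--\ref{lem:stein} use only \eqref{eq:rule} and the fact that each draw has finitely many values. We apply them to an auxiliary run with dummy outcomes.

If $|\phi_t(I_t)|>B$, replace the draw by a dummy of value $\theta$. On this event $|\phi_t(I_t)-\theta|\ge B/2$. The replacement therefore has conditional probability at most $4L_t$, and it moves the mean to $\theta+\mu_t$ with $|\mu_t|\le2BL_t$. Next, with probability $2|\mu_t|/(B+2|\mu_t|)\le4L_t$, replace the result by a dummy of value $\theta-\operatorname{sign}(\mu_t)B/2$. The new law has mean $\theta$ and values in $[-B,B]$. Its variance differs from $\sigma_t^2$ by at most $B^2L_t+4L_t\cdot4B^2=17B^2L_t$. Extend the rule arbitrarily to records that contain a dummy.

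Couple the two runs so that they agree until the first dummy. As the $L_t$ are predictable, the probability of any dummy is at most $8\delta+P(\sum_tL_t>\delta)$ for every $\delta>0$, and so tends to zero. When there is no dummy, the runs have the same $T$, and their values of $V$ differ by at most $17B^2\sum_tL_t$. This is $o_p(n)$ because $B^2=o(n)$. Hence the auxiliary run is nondegenerate too.

For that run, Lemma~\ref{lem:stein} with $\Vhat=V$ and $\kappa=0$ gives $S/\sqrt V\to\mathcal N(0,1)$. Lemma~\ref{lem:peel} with $d_t=X_t^2-s_t^2$ and $A=2B$ gives $\sum_tX_t^2/V\to1$ in probability. Since \eqref{eq:v1} equals $\sum_tX_t^2-S^2/n$, Slutsky's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\delta=C_1(m+\sqrt n)/n$. The absolute constants $C_1\ge32$ and $\delta_0\le1/4$ are chosen below.

If $\delta>\delta_0$, it is enough to prove a lower bound $c/\sqrt n$. Take a binary bank with $\theta=1/2$, sample uniformly, and always predict $1/2$. Then $T$ has an atom at zero of mass at least $\binom n{n/2}2^{-n}\ge(2n)^{-1/2}$, which suffices. From now on $\delta\le\delta_0$, and in particular $n\ge20$.

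\emph{The rule.} Sample uniformly, and predict $1/2$ in the first $k=n/2$ rounds, so that $\phi_t(j)=z_j$. Let $\mathcal A$ be the event that at least $k/2$ of the first $k$ messages report the label one. Off $\mathcal A$, continue in the same way. On $\mathcal A$, predict $\one\{j\text{ even}\}$ in the remaining rounds, so that $\phi_t(j)=z_j+\frac12-\one\{j\text{ even}\}$.

For a binary bank with $\theta\in[\frac15,\frac45]$, we have $V\ge k\theta(1-\theta)\ge n/16$. Let $d$ be the maximum of $\sup_x|P(T\le x)-\Phi(x)|$ over these banks.

\emph{Step 1: independent labels.} For $p\in[\frac14,\frac34]$, draw the $z_j$ independently from $\mathrm{Bern}(p)$. By Chebyshev's inequality, $P(|\theta-p|>1/n)\le1/n$. The $L^2$ bound in Lemma~\ref{lem:var} uses only the martingale property, so it holds under any filter. It gives $P(\Vhat<n/32)\le C/n$ for each of the banks above. If $|\theta-p|\le1/n$ and $\Vhat\ge n/32$, then $\thetahat\le p$ implies $T\le\sqrt{32/n}$. Hence $P(\thetahat\le p)\le\frac12+d+C/\sqrt n$.

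Let $P_p$ denote the experiment in which each round receives a fresh $\mathrm{Bern}(p)$ label, independent of its index. Define the filter arbitrarily on inconsistent histories. The two experiments can be coupled to agree unless an index repeats, which has probability at most $n^2/N\le1/n$. Under $P_p$, the expected number of altered messages is therefore at most $m+1$, and
\begin{equation}\label{eq:low1}
P_p(\thetahat\le p)\le\tfrac12+d+C/\sqrt n .
\end{equation}

\emph{Step 2: the effect of the switch.} Put $\sigma^2=p(1-p)$ and $\lambda=\sigma/\sqrt{\sigma^2+1/4}\le2^{-1/2}$. Let $Z$ be the standardized sum of the first $k$ labels. Given the first half, the remaining terms are i.i.d.\ with mean $p$. Their variance is $\sigma^2$ off $\mathcal A$ and $\sigma^2/\lambda^2$ on $\mathcal A$. The classical Berry--Esseen theorem, applied to each half, gives
\begin{align}
P_p(\thetahat\le p)&=\E_p[\one_{\mathcal A^c}\Phi(-Z)+\one_{\mathcal A}\Phi(-\lambda Z)]+O(n^{-1/2})\notag\\
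&=\tfrac12+\E_p\big[\one_{\mathcal A}\big(\Phi(Z)-\Phi(\lambda Z)\big)\big]+O(n^{-1/2}),\label{eq:low2}
\end{align}
uniformly in $p$.

\emph{Step 3: writing this effect as a derivative.} Define
\[
u_\lambda(y)=\int_\lambda^1\frac{\Phi'(sy)}{1+s^2}\,ds,\qquad G(p)=\E_p[\one_{\mathcal A}u_\lambda(Z)].
\]
Differentiating under the integral gives $yu_\lambda(y)-u_\lambda'(y)=\Phi(y)-\Phi(\lambda y)$. We have $0<u_\lambda\le1$, and $u_\lambda\ge u_0$ on $[-2,2]$ for an absolute constant $u_0\in(0,1)$. Both $u_\lambda'$ and $\partial_\lambda u_\lambda$ are bounded.

The probability of $\mathcal A$ given the first $k$ indices and labels does not depend on $p$. The score of these labels is $\sqrt kZ/\sigma$, and $\partial_pZ=-\sqrt k/\sigma-Z\,\partial_p\sigma/\sigma$. Therefore
\begin{equation}\label{eq:low3}
G'(p)=\frac{\sqrt k}\sigma\,\E_p\big[\one_{\mathcal A}\big(\Phi(Z)-\Phi(\lambda Z)\big)\big]+O(1).
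\end{equation}

\emph{Step 4: the derivative is large somewhere.} Under $P_p$, the reported number of ones in the first half has mean absolute deviation from $kp$ at most $m+1+\sqrt k/2\le2(m+\sqrt n)$. By Markov's inequality, $P_{1/2+\delta}(\mathcal A^c)$ and $P_{1/2-\delta}(\mathcal A)$ are both at most $4/C_1$. Also $P_p(|Z|\le2)\ge3/4$. With $C_1=32/u_0$ we get
\[
G(\tfrac12+\delta)-G(\tfrac12-\delta)\ge\frac{3u_0}4-\frac8{C_1}=\frac{u_0}2 .
\]
So $G'(p)\ge u_0/(4\delta)$ for some $p\in[\frac14,\frac34]$. At this $p$, \eqref{eq:low1}--\eqref{eq:low3} give $d\ge(c/\delta-C)/\sqrt n$. If $\delta_0$ is small enough, this is at least $c/(2\delta\sqrt n)$, which is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Appendix~\ref{app:main} already includes the front gate, so it remains to prove (a) and (b).

\subsubsection{Exact Conditional Coverage}

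Condition on the seed and on $\xi$. Let $\mathcal D$ consist of $\mathcal P$ together with the index and second-gate outcome of each round in $\mathcal P$. Then $\mathcal D$ determines $R$, and hence every $(q_t,\phi_t,w_t)$. Put $\chi=\eta_0+\eta_1\theta/B$. By \eqref{eq:rule}, round $t$ fails the front gate with conditional probability $\frac\eps4(2-w_t\chi)$. As a function of $\eta$, the likelihood of $\mathcal D$ is therefore proportional to
\[
\prod_{t\in\mathcal P}g_t(I_t)\prod_{t\notin\mathcal P}(2-w_t\chi).
\]
The map $\eta\mapsto(\chi,\eta_1)$ is linear with determinant one. So, given $(\mathcal D,\chi)$, the variable $\eta_1$ has a density proportional to $\prod_{t\in\mathcal P}g_t(I_t)$ along the chord of the square on which $\chi$ is fixed.

This chord is $\{\eta+\frac{4h}\eps(-\theta,B):h\in J_\theta\}$. Moving along it turns $g_t(I_t)$ into $g_t(I_t)+hw_t(\phi_t(I_t)-\theta)$, so the density is proportional to $K_\theta(h)$. Thus $U(\theta)$ is the conditional distribution function of $\eta_1$, evaluated at the realized $\eta_1$. It is uniform on $[0,1]$ given $(\xi,\mathcal D,\chi)$ and the seed, and hence given $R$. This proves (a).

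\subsubsection{Agreement with the Wald Interval}

\emph{Step 1: monotone bounds.} Let $h_0=\eps(1-\|\eta\|_\infty)/(4B)$ and $h_1=\eps/(2B)$. For $|\vartheta|\le B$ we have $[-h_0,h_0]\subseteq J_\vartheta\subseteq[-h_1,h_1]$. On $[-h_1,h_1]$ each factor of $K_\vartheta$ is at least $1-\eps/(1-\eps)>0$. It follows that $U_-\le U\le U_+$, where
\[
U_-(\vartheta)=\frac{\int_{-h_0}^0K_\vartheta}{\int_{-h_0}^{h_1}K_\vartheta},\qquad U_+(\vartheta)=\frac{\int_{-h_1}^0K_\vartheta}{\int_{-h_1}^{h_0}K_\vartheta}.
\]
As a function of $\vartheta$, $K_\vartheta(h)$ is nondecreasing for $h<0$ and nonincreasing for $h>0$. Hence $U_-$ and $U_+$ are nondecreasing on $[-B,B]$.

\emph{Step 2: a local expansion.} Fix $x\in\mathbb R$ and put $\vartheta_x=\thetahat+x\sqrt V/\Lambda$. Since $\Lambda\ge V/B^2$, nondegeneracy gives $\vartheta_x-\theta=(S+x\sqrt V)/\Lambda=O_p(n^{-1/2})$. In particular, $|\vartheta_x|\le B$ with probability tending to one.

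Let $\beta_t=\one\{t\in\mathcal P\}/g_t(I_t)\le4/3$. Given $\G_{t-1}$ and $I_t$, this variable has mean one and variance $O(\eps)$. Also $\E|\beta_t^2-1|=O(\eps)$. As $\eps\to0$,
\[
\sum_t\beta_tX_t=S+o_p(\sqrt n),\qquad\sum_t\beta_tw_t=\Lambda+o_p(n),\qquad\sum_t\beta_t^2X_t^2=V+o_p(n).
\]
So the terms $Q_t=\beta_tw_t(\phi_t(I_t)-\vartheta_x)$ satisfy
\[
\sum_tQ_t=-x\sqrt V+o_p(\sqrt n),\qquad\sum_tQ_t^2=V+o_p(n),\qquad\max_t|Q_t|=O_p(1).
\]
Expanding the logarithm in $K_{\vartheta_x}(h)=\prod_t(1+hQ_t)$, we obtain, uniformly for $y$ in compact sets,
\begin{equation}\label{eq:lan}
\log K_{\vartheta_x}(y/\sqrt V)=-xy-y^2/2+o_p(1).
\end{equation}

\emph{Step 3: integration.} The left side of \eqref{eq:lan} is concave on $|y|\le h_1\sqrt V$ and vanishes at zero. Let $y_0=2|x|+4$. With probability tending to one, it is at most $-y_0$ at $y=\pm y_0$, and hence at most $-|y|$ for $y_0\le|y|\le h_1\sqrt V$. Moreover, $h_0\sqrt V\to\infty$ in probability, because $\eps\sqrt n\to\infty$. We may therefore integrate the exponential of \eqref{eq:lan}, and find that in probability
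\[
U_\pm(\vartheta_x)\to\frac{\int_{-\infty}^0e^{-xy-y^2/2}\,dy}{\int_{-\infty}^{\infty}e^{-xy-y^2/2}\,dy}=\Phi(x).
\]
Apply this at the four points $x=\pm(z_{1-\alpha/2}\pm\delta/2)$. By Step 1, with probability tending to one, $\mathcal C$ contains every $\vartheta\in[0,1]$ between the two inner values of $\vartheta_x$, and none beyond the two outer values. Since $\Vhat/V\to1$ in probability by Lemma~\ref{lem:var}, part (b) follows. \qed

\subsection{Proof of Proposition~\ref{prop:regret}}\label{app:regret}

Whatever $q_t$ is, the mean of $\ell_t(p,q)$ over $I_t\sim q_t$ equals
\[
\bar p^2+2\bar p(\theta-\bar p)+\sum_j\frac{(z_j-p_j)^2}{N^2q(j)}=\theta^2+\sigma^2(p,q).
\]
Since $(\phat_t,q_t)$ is drawn from $\nu_t$, it follows that
\[
\E V-n\sigma^2(p,q)=\E\sum_{t=1}^n\Big[\int\ell_t\,d\nu_t-\ell_t(p,q)\Big].
\]
The released rounds contribute at most $\mathrm{Reg}$. As $|\ell_t|\le(1+1/\tau)^2=B^2$, the hidden rounds contribute at most $2B^2m$. Finally, $n\Var(\thetahat)=\E S^2/n=\E V/n$. \qed

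\end{document}
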